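# Asymptotically Optimal Scheduling of Parallelizable Job Classes from the Mean-Field to the Super-NDS Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Many computing jobs run faster on several servers, up to a limit that depends on the job's class. We study how to divide $k$ servers among Poisson streams of such jobs, whose sizes are unknown, so as to minimize mean response time. Let $\alpha$ be the number of spare servers. For exponential sizes, Berg, Moseley, Wang and Harchol-Balter showed that Least-Parallelizable-First (LPF) is asymptotically optimal when $\alpha=\omega(\sqrt{k\log k})$, and that favoring short jobs is asymptotically optimal when $\alpha=o(1)$. They left open the regimes in between, as well as non-exponential sizes.

We close this gap, keeping their assumptions that the load is bounded away from zero and that some class has bounded parallelizability. If all moments of the sizes are finite, LPF is asymptotically optimal whenever $\alpha\to\infty$ and, apart from an explicit family of workloads, only then. Here LPF uses a randomized tie-breaking rule, which is irrelevant for exponential sizes. If the sizes have a finite moment of some order above two, a new policy, Width-Limited Gittins, is within a factor $1+O(k^{-1/7})$ of optimal, uniformly in the load and without knowing the arrival rates. We also obtain an asymptotically optimal, load-dependent policy for fixed concave speedup functions, at least one of which is $o(m)$ on $m$ servers.

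## 1 Introduction

Database engines, training clusters and data centers all run jobs that can be spread over several servers. These jobs differ both in how long they are and in how many servers they can use. A scheduler has to take both into account, usually without knowing any job's exact size.

How it should do so seems to depend on the load. Existing theory recommends one policy when spare capacity is plentiful and another when it is almost absent. It gives no recommendation for the wide range between them, and it relies on exponential job sizes.

*This paper determines the optimal mean response time, to first order, across this whole range, and attains it with a single policy.*

### 1.1 High-level problem statement

We use the model of Berg et al. [5]. There are $k$ servers and $\ell$ job classes. A fraction $p_i$ of the jobs belong to class $i$. Such a job has a random size $S_i$ and speeds up linearly on up to $c_i$ servers. The scheduler knows each job's class but not its size, and may reallocate servers at any time. The objective is the mean response time $\mathbb E[T]$.

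We let $k\to\infty$ and describe the load $\rho$ through the spare capacity $\alpha=k(1-\rho)$. As in [5], $\rho$ is bounded away from $0$, the levels $c_1\le\dots\le c_\ell$ may depend on $k$, and $c_1=O(1)$.

### 1.2 Prior Work

The closest work is [5], which builds on [3, 4]. For exponential sizes, it proves three many-server optimality results.

- LPF is asymptotically optimal in Sub-Halfin-Whitt regimes, where $\alpha=\omega(\sqrt{k\log k})$.
- Shortest-Expected-Remaining-Processing-Time (SERPT) is asymptotically optimal in Super-NDS regimes, where $\alpha=o(1)$.
- For two classes with $c_1=1$ and $c_2=k$, a threshold policy covers the first range and most of the second.

These results exclude both the Halfin-Whitt regime, $\alpha=\Theta(\sqrt k)$, and the non-degenerate slowdown (NDS) regime, $\alpha=\Theta(1)$. The same paper conjectures that its LPF result extends to phase-type sizes, and that a Gittins-based policy is optimal in Super-NDS regimes for general sizes. It also poses the problem of sublinear speedups.

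Li, Harchol-Balter and Berg [10] have since solved the sublinear problem at fixed $\rho<1$, for general sizes and renewal arrivals. Their optimality results do not cover $\rho\to1$. We use their convex program and their fixed-width construction in Section 5.

For jobs that occupy one server, Grosof, Scully and Harchol-Balter [8] analyzed SRPT by comparing its high-priority work with that of one fast server. We use this comparison. The same authors introduced monotonic Gittins [12], on which our policy is based. In [11] they expressed the number of jobs as an integral of work, and our Lemma 9(c) is a version of that identity. In our time units, the additive optimality gap of [11] grows like $\log\frac1{1-\rho}$, so it does not give optimality in the NDS regime.

The NDS regime was studied by Atar [1], and scheduling of non-parallelizable jobs in it by Atar and Gurvich [2]. Goldberg and Li [6] and Hong [9] give queue-length bounds that hold across regimes for first-come-first-served (FCFS) queues.

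### 1.3 The Trade-off

Berg et al. describe a tension between favoring short jobs and deferring parallelizable work. We find that, to first order, one can have both benefits.

A short, highly parallelizable job does harm when it takes over much of the system and interrupts many jobs that cannot catch up later. If it is limited to about $k^{1/3}$ servers, it still finishes in vanishing time, and its effect on other jobs averages out.

What remains is to decide which jobs wait. When $\alpha$ is small, a backlog of about $k/\alpha$ units of work is unavoidable. LPF stores it in jobs of the most parallelizable class. It is better stored in the jobs of largest expected remaining size, since fewer of them are needed. There are $\Theta(k)$ jobs in service, so this choice matters only when $\alpha=O(1)$.

### 1.4 Contributions

Let $S$ be the size of a random job. Our results assume $\mathbb E[S^q]<\infty$ for some $q>2$.

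- If all moments of $S$ are finite, Theorem 1 gives the asymptotic mean response time of LPF, with the tie-breaking rule of Section 2. It shows that LPF is asymptotically optimal whenever $\alpha\to\infty$. This replaces the condition $\alpha=\omega(\sqrt{k\log k})$ of [5], and it covers phase-type sizes.
- Theorem 8 shows that Width-Limited Gittins (WLG) is within a factor $1+O(k^{-1/7})$ of optimal, uniformly in the load. In particular, a Gittins-based policy is asymptotically optimal in Super-NDS regimes. For exponential sizes with rates $\mu_i$ and large $k$, WLG is SERPT with a limit on servers per job, and
$$\mathbb E[T^{\rm OPT}]\sim\sum_i\frac{p_i}{c_i\mu_i}+\frac{\min_i\mu_i}{\alpha}\sum_i\frac{p_i}{\mu_i^2}.$$
- Theorem 11 shows that the condition $\alpha\to\infty$ in Theorem 1 is sharp. Theorem 12 shows that ordinary Gittins can be suboptimal even in Super-NDS regimes.
- Theorem 13 gives the asymptotically optimal mean response time for fixed concave speedup functions, one of which is $o(m)$. The policy attaining it uses the arrival rates.

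## 2 Model

Jobs arrive as a Poisson process of rate $\lambda$. Independently, each has class $i$ with probability $p_i>0$ and then size distributed as $S_i>0$. A class $i$ job on $m\le c_i$ servers is served at rate $m$, where $1\le c_1\le\dots\le c_\ell\le k$. Fractional values are allowed. A job's *age* is the service it has received. Put
$$a_i=\lambda p_i\mathbb E[S_i],\qquad \rho=\frac1k\sum_ia_i,\qquad \alpha=k(1-\rho),\qquad M=\sum_i\frac{a_i}{c_i}.$$

#### Asymptotic Analysis

We fix the $p_i$, the size distributions, a number $q>2$ with $\mathbb E[S^q]<\infty$, a number $\rho_0>0$, and an upper bound on $c_1$. Implicit constants depend only on these. A *scaling regime* is any sequence of systems with $k\to\infty$ and $\rho\in[\rho_0,1)$. Thus $\lambda$, $M$ and all $a_i$ are $\Theta(k)$. We always take $k$ sufficiently large. Let
$$n=\frac k{1-\rho}=\frac{k^2}\alpha,\qquad L=\log n,\qquad \bar c=\lceil k^{1/3}\rceil .$$
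The notation $\tilde O$ hides a fixed power of $L$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

#### Scheduling Policies

A policy observes arrivals, classes, ages and completions, and may randomize. Given these observations, an unfinished class $i$ job of age $x$ has size distributed as $S_i$ conditioned on $S_i>x$.

We consider policies under which the system has a stationary version, jointly with its arrivals, in which the number of jobs $N$ has finite mean. By Little's law, $\mathbb E[T]=\mathbb E[N]/\lambda$. Let $\mathbb E[T^{\rm OPT}]$ be the infimum over these policies. A policy $\pi$ is *asymptotically optimal* if $\mathbb E[T^\pi]/\mathbb E[T^{\rm OPT}]\to1$.

Our policies give class $i$ a *width* $d_i\in[1,c_i]$ that they never exceed. A job is *delayed* while it has fewer servers than its width. It is *narrow* if its width is at most $\bar c$, and *wide* otherwise. A policy is *non-idling* if it uses all $k$ servers whenever some job is delayed.

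A **level policy** is specified by widths and by class-dependent ages $0=b_0\le b_1\le\cdots$ in $[0,\infty]$, with $\Pr(S>b_u)\to0$. It works as follows.

1. A job is in *level* $u$ while its age is in $[b_{u-1},b_u)$. It is *started* if its age exceeds $b_{u-1}$.
2. On arrival, each job draws an independent *ticket* $\tau\in\{0,\dots,G\}$, where $G=\lceil\log_2k\rceil$ and $\Pr(\tau\ge g)=2^{-g}$.
3. Jobs are sorted by level, then ticket, then time of entering the level, then arrival time. Servers are assigned preemptively in this order, each job taking up to its width.

We require all levels used by narrow jobs to precede all levels used by wide jobs. The jobs with a given level and ticket form a *queue*.

**LPF** is the level policy with $d_i=c_i$ in which level $i$ is class $i$. That is, $b_u=\infty$ for classes $i\le u$ and $b_u=0$ for the others. For exponential sizes, the order within a class does not affect the Markov chain of class counts. Our results then apply to LPF exactly as defined in [5].

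**WLG** is another level policy, defined in Section 4.

## 3 Scheduling Parallelizable Jobs in Sub-NDS Regimes

We call a regime *Sub-NDS* if $\alpha\to\infty$. Optimality of LPF in these regimes follows from a formula that holds at every load.

**Theorem 1.** *Suppose all moments of $S$ are finite. Then, uniformly in $\rho\in[\rho_0,1)$,*
$$\mathbb E[T^{\rm LPF}]=\bigl(1+O(k^{-1/4})\bigr)\left(\sum_i\frac{p_i\mathbb E[S_i]}{c_i}+\frac{\mathbb E[S^2]}{2\alpha\,\mathbb E[S_\ell]}\right).$$
*In particular, LPF is asymptotically optimal whenever $\alpha\to\infty$.*

The proof measures how far the system lags behind an infinite-server system. Lemma 4 shows that the mean lag is at least the mean workload of one fast server, up to a small error. Lemmas 5–7 give a matching upper bound for any level policy.

The tickets are what make the upper bound possible. They let us cut the priority order so that jobs before the cut are almost never delayed, while only $\tilde O(k^{2/3})$ jobs after it can run at once. The lag is therefore small whenever a server is idle, even if $\alpha$ is far smaller than the fluctuations in demand.

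#### Cutoffs and the shadow system

A *cutoff* $b$ assigns an age in $[0,\infty]$ to each class and ticket. A *$b$-job* is an unfinished job whose age is below its cutoff. Let $S^b=\min(S,b)$ and $\alpha_b=k-\lambda\mathbb E[S^b]$. Write $x_j$, $v_j$ and $d_j$ for the age, service rate and width of job $j$. Let
$$W_b=\sum_j(S^b_j-x_j)^+,$$
and let $W$ be the total remaining work.

In the *shadow system*, the same jobs arrive and each runs at its full width until it completes. Hats denote shadow quantities. If the widths are never exceeded, each job's real age is at most its shadow age. Hence every shadow $b$-job is a real $b$-job, and $W_b\ge\hat W_b$.

Each job passes once through every age in $[0,S)$. So in either system, Campbell's formula gives
$$\mathbb E\sum_jv_jf_j(x_j)=\lambda\,\mathbb E\int_0^Sf(x)\,dx \tag{1}$$
for any $f\ge0$, which may depend on the job's class, ticket and size. Put $z_j=1-v_j/d_j$. Taking $f=1/d$ and $f=(S^b-x)^+/d$ in (1) gives
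$$\mathbb E[N]=\sum_i\frac{a_i}{d_i}+\mathbb E\sum_jz_j, \tag{2}$$
$$D_b:=\mathbb E[W_b]-\mathbb E[\hat W_b]=\mathbb E\sum_jz_j(S_j^b-x_j)^+. \tag{3}$$
It also gives $\mathbb E[\hat W_b]=\lambda\mathbb E[(S^b)^2/(2d)]=O(k)$.

Let $A_b[t',t]$ be the sum of $S^b_j$ over arrivals in $[t',t]$, and let $A[t',t]$ be the sum of their full sizes. A single server of speed $k$ with input $A_b$ has workload $V_b$, whose mean is given by the Pollaczek–Khinchine formula:
$$V_b(t)=\sup_{t'\le t}\bigl(A_b[t',t]-k(t-t')\bigr),\qquad \mathbb E[V_b]=\frac{\lambda\mathbb E[(S^b)^2]}{2\alpha_b}. \tag{4}$$

#### Two tail bounds

The next two lemmas are proved in Appendices A and B. Let $\nu=(q+2)/4\in(1,q/2)$.

**Lemma 2.** *There is a stationary process $\Gamma(t)$, determined by the arrivals, with $\Pr(\Gamma>x)=O((n^2/x)^{q/2})$ for $x\ge1$ and the following properties.*

*(a) For every cutoff, the supremum in (4) is attained in $[t-\Gamma(t),t]$.*

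*(b) Every non-idling policy that depends only on the jobs present has a stationary version. In it, all jobs present at time $t$ arrived in $[t-\Gamma(t),t]$, and $\|N\|_\nu+\|W\|_\nu=O(n^3)$.*

*The constants depend only on $q$ and on upper bounds for $\lambda/k$ and $\mathbb E[S^q]$.*

Set $\beta=6\nu/(\nu-1)$ and $\Lambda=n^{\beta+4}$. Call an event *rare* if its probability is $O(n^{-\beta})$. Then $\{\Gamma>\Lambda\}$ is rare. For the policies in (b), Hölder's inequality gives
$$\mathbb E[(N+W)\mathbf 1_{\mathcal E}]=O(n^{-3})\quad\text{for every rare event }\mathcal E. \tag{5}$$

**Lemma 3.** *Let $Z(t)=\sum_{t_j\le t}f_j(t-t_j)$, where the $t_j$ are the arrival times. Suppose the $f_j$ are i.i.d. nonincreasing functions with values in $[0,\sigma]$ that vanish after a time of finite mean, and that $\operatorname{Var}Z(0)\le\sigma^2$. Then, except with negligible probability, $|Z(t)-\mathbb E[Z]|\le\sigma L^2$ for all $t\in[-2\Lambda,0]$.*

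#### Bounding the lag

**Lemma 4.** *Suppose $\Pr(S^b>y)$ is negligible. Under any policy that never exceeds the widths,*
$$D_b\ge\mathbb E[V_b]-y\sqrt kL^2-O(n^{-3}).$$

*Proof.* Let $Y(t)$ be the part of $\hat W_b(t)$ due to jobs with $S^b\le y$. The difference $\mathbb E[\hat W_b]-\mathbb E[Y]$ is at most $\lambda\mathbb E[S^2;S^b>y]$, which is negligible by Hölder's inequality. The shadow system holds at most $k$ jobs on average, so $\operatorname{Var}Y\le y^2k$. By Lemma 3, except with negligible probability,
$$|Y(t)-\mathbb E[Y]|\le y\sqrt kL^2\quad\text{for all }t\in[-2\Lambda,0]. \tag{6}$$

Let $t^*$ attain the supremum defining $V_b(0)$. Work is served at rate at most $k$, so
$$W_b(0)\ge W_b(t^*-)+V_b(0)\ge Y(t^*-)+V_b(0).$$
Outside a rare event, $t^*\ge-\Lambda$ and (6) holds. On that rare event we use $Y\ge0$. Taking expectations and using $\mathbb E[Y]=O(k)$ proves the claim. ∎

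For the upper bound, put
$$B=\sqrt{k\bar c}\,L^2=\tilde O(k^{2/3}).$$

**Lemma 5.** *Suppose all $b$-jobs are narrow, $\alpha_b\ge B$, and the $b$-jobs hold all $k$ servers whenever one of them is delayed. Then the probability that some $b$-job is delayed is negligible.*

*Proof.* Let $K$ and $\hat K$ be the numbers of servers used by $b$-jobs in the real and shadow systems. By (1), both have mean $k-\alpha_b$. Every shadow $b$-job is a real $b$-job, so $K\ge\min(k,\hat K)$. Therefore
$$\mathbb E(K-\hat K)^+=\mathbb E(\hat K-K)^+\le\mathbb E(\hat K-k)^+.$$
A delay implies $K=k$, and so has probability at most
$$\Pr(\hat K>k-1)+\mathbb E(\hat K-k)^+.$$

The variable $\hat K$ is compound Poisson, with jumps at most $\bar c$, variance at most $k\bar c$, and mean at most $k-B$. Since $B\le k$, Bernstein's inequality gives, for $x\ge0$,
$$\Pr(\hat K>k-1+x)\le\exp\Bigl(-\frac{L^4}{16}-\frac{xB}{8k\bar c}\Bigr).$$
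Both terms are therefore negligible. ∎

A *prefix* is an initial segment of the ordered queues, possibly none or all of them. Each prefix corresponds to a cutoff. For example, the prefix ending with level $u$ and ticket $g$ has cutoff $b_u$ for tickets at most $g$, and $b_{u-1}$ for the others. Its spare capacity is
$$\alpha_{b_u}+\Pr(\tau>g)\,(\alpha_{b_{u-1}}-\alpha_{b_u}). \tag{7}$$

**Lemma 6.** *Every level policy has a prefix $P$ with the following properties.*

*(a) The probability that some $P$-job is delayed is negligible.*

*(b) Except with negligible probability, at every time in $[-2\Lambda,0]$ at most $4B$ jobs outside $P$ run at full width.*

*Proof.* If $B\ge k$, take $P$ empty. Otherwise, consider the prefix of all narrow jobs. If its spare capacity is at least $B$, take it as $P$. Lemma 5 then gives (a), and at most $k/\bar c\le B$ wide jobs can run at full width.

In the remaining case, let $P$ be the longest prefix with $\alpha_P\ge B$. It contains only narrow jobs, so (a) again follows from Lemma 5. Let $P'$ be $P$ together with the next queue. By (7), $\alpha_P\le2\alpha_{P'}$ if that queue has ticket below $G$, and $\alpha_P\le\alpha_{P'}+1$ if it has ticket $G$. Since $\alpha_{P'}<B$, we get $\alpha_P\le3B$.

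Apply Lemma 3, with $\sigma=\sqrt{k\bar c}$, to the total width of the shadow $P$-jobs. Except with negligible probability, this total is at least $k-4B$ throughout $[-2\Lambda,0]$. Whenever a job outside $P$ is served, all real $P$-jobs run at full width. They then leave at most $4B$ servers, which proves (b). ∎

**Lemma 7.** *The following hold under any level policy.*

*(a) Outside one rare event, every level contains $\tilde O(k^{2/3})$ jobs that are both started and delayed at time $0$.*

*(b) If $b=b_u$ and $\Pr(S^b>y)$ is negligible, then $D_b\le\mathbb E[V_b]+5By+O(n^{-3})$.*

*Proof.* Let $P$ be the prefix from Lemma 6.

(a) Outside a rare event, no $P$-job is delayed at time $0$, $\Gamma(0)\le\Lambda$, and the conclusion of Lemma 6(b) holds. Consider the last started job in a queue outside $P$. It was served in this queue at some time in $[-\Lambda,0]$. All jobs now ahead of it in the queue were ahead of it then, so they were running at full width. The queue therefore has at most $4B+1$ started jobs. Each level has $G+1$ queues.

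(b) If levels $1,\dots,u$ lie within $P$, then (3), (5) and Lemma 6(a) give $D_b=O(n^{-3})$. Otherwise every $P$-job is a $b$-job. Each of the following fails only on a rare event.

1. $\Gamma(-\Lambda)\le\Lambda$, so every job present during $[-\Lambda,0]$ arrived in $[-2\Lambda,0]$.
2. Every job arriving in $[-2\Lambda,0]$ has $S^b\le y$.
3. The total time in $[-2\Lambda,0]$ during which some $P$-job is delayed is at most $n^{-4}$.
4. The conclusion of Lemma 6(b) and the bound (6) hold.
5. $W(-\Lambda)+A[-\Lambda,0]<k\Lambda$.

Item 2 is a union bound. Item 3 follows from Lemma 6(a) and Markov's inequality. By Markov's and Chebyshev's inequalities, item 5 fails with probability $O\bigl(n^3/(\alpha\Lambda)+k/(\alpha^2\Lambda)\bigr)=O(n^4/\Lambda)$.

Assume all five hold. By item 5, the $b$-jobs do not use all $k$ servers throughout $[-\Lambda,0]$. Let $t^*$ be the supremum of the times before $0$ at which they use fewer. They use all servers on $(t^*,0)$, so
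$$W_b(0)\le W_b(t^*-)+V_b(0).$$

Allocations are piecewise constant, so just before $t^*$ every $b$-job runs at full width. We compare $W_b(t^*-)$ with $\hat W_b(t^*-)$ job by job.

- A $P$-job has been a $P$-job since it arrived. By items 1 and 3, it is at most $d_jn^{-4}$ behind its shadow. The widths of these jobs sum to at most $k$, so together they contribute at most $n^{-3}$.
- There are at most $4B$ other $b$-jobs, and each contributes at most $y$.

Items 1, 2 and 4 also give $\hat W_b(t^*-)=Y(t^*-)\le\mathbb E[\hat W_b]+By$. Hence
$$W_b(0)\le V_b(0)+\mathbb E[\hat W_b]+5By+n^{-3}.$$
Take expectations, using (5) on the exceptional event. ∎

*Proof of Theorem 1.* Let $y=n^{1/30}$ and $\Delta=yk^{2/3}$. All moments are finite, so $\Pr(S>y)$ is negligible. By Lemma 2, outside a rare event every job present at time $0$ has size at most $y$.

Let $U_i$ be the expected sum of $z_j$ over class $i$ jobs of age $0$. Such jobs have conditional mean size $\mathbb E[S_i]$. By Lemma 7(a) and (5), started jobs contribute $\tilde O(\Delta)$ to the sums in (2) and (3). Thus
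$$\mathbb E[N]=M+\sum_iU_i+\tilde O(\Delta),\qquad D_{b_u}=\sum_{i\le u}U_i\mathbb E[S_i]+\tilde O(\Delta).$$
Lemmas 4 and 7(b) give $|D_{b_u}-\mathbb E[V_{b_u}]|=\tilde O(\Delta)$.

For $u<\ell$ we have $\alpha_{b_u}\ge a_\ell=\Theta(k)$, so $\mathbb E[V_{b_u}]=O(1)$. Hence $U_i=\tilde O(\Delta)$ for all $i<\ell$. Taking $u=\ell$ and using (4) now gives
$$\Bigl|\mathbb E[N]-M-\frac{\lambda\mathbb E[S^2]}{2\alpha\mathbb E[S_\ell]}\Bigr|=\tilde O(\Delta).$$

The two main terms sum to $\Theta(X)$, where $X=k+k/\alpha$. Since $n\le X^2$, the error is $O(X^{3/4})=O(k^{-1/4}X)$. Dividing by $\lambda$ gives the formula. Every policy has $\mathbb E[N]\ge M$ by (2), so LPF is asymptotically optimal when $\alpha\to\infty$. ∎

## 4 The WLG Policy

When $\alpha$ is bounded, the backlog is a first-order cost and it matters which jobs hold it. We choose these jobs using the stopping problem behind the Gittins index [11].

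For $r>0$, let $b_i(r)$ be the largest minimizer over $b\in[0,\infty]$ of
$$\mathbb E[\min(S_i,b)]+r\Pr(S_i>b). \tag{8}$$
This is the best age at which to abandon a job if service costs $1$ per unit and abandoning costs $r$. For the cutoff $b(r)$ we write $S^r$, $\alpha_r$, $A_r$, $W_r$, $V_r$ and $D_r$. Define
$$H=\int_0^\infty\frac{\mathbb E[V_r]}{r^2}\,dr=\int_0^\infty\frac{\lambda\mathbb E[(S^r)^2]}{2\alpha_r}\,\frac{dr}{r^2}.$$

**WLG** is the level policy with
$$d_i=\min(c_i,\bar c),\qquad b_u=b(r_u),\qquad r_u=\frac{(1+\eta)^{u-1}}k\quad(u\ge1),\qquad\eta=k^{-1/6}.$$
It is monotonic Gittins [12] with rounded ranks, tickets and limited widths. It uses neither $\lambda$ nor the $p_i$.

**Theorem 8.** *Uniformly in $\rho\in[\rho_0,1)$ and over all policies $\pi$,*
$$\mathbb E[N^\pi]\ge M+H-\tilde O(\sqrt k),\qquad \mathbb E[N^{\rm WLG}]\le M+(1+k^{-1/6})H+\tilde O(k^{5/6}).$$
*Consequently, $\mathbb E[T^{\rm OPT}]$ and $\mathbb E[T^{\rm WLG}]$ both equal $(1+O(k^{-1/7}))(M+H)/\lambda$. In particular, WLG is asymptotically optimal in every scaling regime.*

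Lemmas 4 and 7 already control the lag at each cutoff. Lemma 9, proved in Appendix C, converts lag into a number of jobs. Lemma 10 then lets us absorb the powers of $L$, however close $\rho$ is to $1$. Let
$$w_i(x,r)=\mathbb E[(S_i^r-x)^+\mid S_i>x],\qquad r^*=\sup_{i,x}\mathbb E[S_i-x\mid S_i>x]\in(0,\infty],$$
where $x$ ranges over ages with $\Pr(S_i>x)>0$.

**Lemma 9.**

*(a) $b_i(r)$ exists and is nondecreasing in $r$. Also $\Pr(S>b(r))\le\mathbb E[S]/r$ and $\mathbb E[S-S^r]=O(r^{1-q})$. We have $S^r=S$ almost surely if and only if $r\ge r^*$.*

*(b) $\mathbb E[S^r]\le r$, $\ \mathbb E[(S^r)^2]\le2r^2$, and $\Pr(S^r>x)\le e^{1-x/r}$.*

*(c) $\int_0^\infty w_i(x,r)r^{-2}dr\le1$, with equality if $x=b_i(r')$ for some $r'>0$.*

**Lemma 10.**

*(a) The set $\{r:\alpha_r\ge x\}$ contributes $O(k/x)$ to $H$. In particular, $H=O(k/\alpha)$.*

*(b) $H=\Omega\bigl((1-\rho)^{-(q-2)/(q-1)}\bigr)$. In particular, $L=O(\log(k+H))$.*

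*(c) In every scaling regime, $H/\lambda=\mathbb E[S^2]/(2\alpha r^*)+o(1+1/\alpha)$.*

*Proof.* (a) By Lemma 9(b), $\mathbb E[(S^r)^2]/r^2\le\min(2,\mathbb E[S^2]/r^2)$, which is integrable.

(b) Let $r\ge C(1-\rho)^{-1/(q-1)}$ for a large constant $C$. Lemma 9(a) gives $\mathbb E[S-S^r]\le(1-\rho)\mathbb E[S]/2$. Then $\alpha_r\le2\alpha$ and $\mathbb E[(S^r)^2]\ge\mathbb E[S]^2/4$. Integrate over these $r$.

(c) Along subsequences with $\alpha\to\infty$, this follows from (a). Along subsequences with $\alpha$ bounded, $\rho\to1$, so $\alpha/\alpha_r\to\mathbf 1\{r\ge r^*\}$ by Lemma 9(a). Dominated convergence gives $\alpha H/\lambda\to\mathbb E[S^2]/(2r^*)$. ∎

*Proof of Theorem 8.* Write $w_j(r)$ for $w_i(x_j,r)$, where $i$ is the class of job $j$. The policy does not know job sizes, so (3) becomes
$$D_r=\mathbb E\sum_jz_jw_j(r). \tag{9}$$
By Lemma 9(b), $\Pr(S^r>rL^2)$ is negligible, uniformly in $r$. We may therefore use $y=rL^2$ in Lemmas 4 and 7.

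*Lower bound.* Take $d_i=c_i$, so that $z_j\ge0$ under every policy. By (2), (9) and Lemma 9(c), and then by Lemma 4,
$$\mathbb E[N^\pi]\ge M+\int_{1/n}^n\frac{D_r}{r^2}dr\ge M+\int_{1/n}^n\frac{\mathbb E[V_r]}{r^2}dr-\tilde O(\sqrt k).$$
Since $\mathbb E[V_r]=O(n\min(r^2,1))$, the values of $r$ outside $[1/n,n]$ contribute $O(1)$ to $H$.

*Upper bound.* Take the widths of WLG, so that $\sum_ia_i/d_i\le M+k^{2/3}$. By (2), it remains to bound $\mathbb E\sum_jz_j$. Let $J$ be the first index with $r_J\ge n^{\beta+1}\Lambda$. Then $J=O(L/\eta)$. We consider four groups of jobs.

1. *Jobs above level $J$.* By Lemma 9(a), the expected number of arrivals in $[-\Lambda,0]$ with $S>b(r_J)$ is $O(n^{-\beta})$. So this group is empty outside a rare event. By (5), it contributes $O(n^{-3})$.

2. *Jobs in level 1.* Here $\alpha_{r_1}\ge k-\lambda/k\ge k/2$. If $B\le k/2$, Lemma 5 and (5) bound the contribution by $O(n^{-3})$. If $B>k/2$, then $k=\tilde O(1)$. Level 1 is itself a non-idling system with load at most $1/2$. Applying Lemma 2 to that system bounds its mean number of jobs by $O(k^3)=\tilde O(1)$.

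3. *Started jobs in levels $2,\dots,J$.* By Lemma 7(a) and (5), these contribute $\tilde O(Jk^{2/3})=\tilde O(k^{5/6})$.

4. *Unstarted jobs in levels $2,\dots,J$.* Such a job has age $b_i(r_{u-1})$ for some $u\ge2$. Hence $w_j(r)=0$ for $r\le r_1$, and $\int_{r_1}^\infty w_j(r)r^{-2}dr=1$ by Lemma 9(c). By (9), this group contributes at most $\int_{r_1}^\infty D_rr^{-2}dr$.

Both $D_r$ and $\mathbb E[V_r]$ are nondecreasing in $r$. For $r\in(r_{u-1},r_u]$, Lemma 7(b) therefore gives
$$D_r\le D_{r_u}\le\mathbb E[V_{(1+\eta)r}]+10BL^2r+O(n^{-3}).$$
For $r>r_J$ we use $D_r\le\mathbb E[W]=O(n^3)$ instead. Since $\log(r_J/r_1)=O(L)$,
$$\int_{r_1}^\infty\frac{D_r}{r^2}dr\le(1+\eta)H+\tilde O(k^{2/3}).$$
Adding the four groups proves the upper bound.

Finally, $M+H=\Theta(k+H)$. By Lemma 10(b), every $\tilde O(k^{5/6})$ term is $O((k+H)^{6/7})=O(k^{-1/7})(M+H)$. ∎

Knowing the optimum, we can say exactly when LPF attains it.

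**Theorem 11.** *In every scaling regime,*
$$\mathbb E[T^{\rm OPT}]=\sum_i\frac{p_i\mathbb E[S_i]}{c_i}+\frac{\mathbb E[S^2]}{2\alpha r^*}+o\Bigl(1+\frac1\alpha\Bigr).$$
*If all moments of $S$ are finite, LPF is asymptotically optimal if and only if $\alpha\to\infty$ or $\mathbb E[S_\ell]=r^*$.*

*Proof.* The formula follows from Theorem 8 and Lemma 10(a),(c). By Theorem 1, $\mathbb E[T^{\rm LPF}]=\Theta(1+1/\alpha)$ and
$$\frac{\mathbb E[T^{\rm LPF}]-\mathbb E[T^{\rm OPT}]}{1+1/\alpha}=\frac{\mathbb E[S^2]}{2(1+\alpha)}\Bigl(\frac1{\mathbb E[S_\ell]}-\frac1{r^*}\Bigr)+o(1).$$
The right side tends to $0$ exactly under the stated condition. ∎

For exponential sizes, $r^*=1/\min_i\mu_i$. The exception is then that the most parallelizable class also has the largest mean size.

We end this section by showing that some limit on widths is needed. By *Gittins* we mean the policy that serves jobs in Gittins order and gives each up to $c_i$ servers.

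**Theorem 12.** *There are two job classes for which Gittins and SERPT are asymptotically suboptimal whenever $\alpha=\omega(1/k)$. This range includes Super-NDS regimes.*

*Proof.* Let $c_1=1$ and $\Pr(S_1>x)=(1+x)^{-3}$. Let $c_2=k$, and let $S_2$ be exponential with rate $4$. The hazard rate of class 1 is at most $3$, so both policies give class 2 strict priority.

We argue as in the SERPT counterexample of [5]. A class 1 job is in service for at least $S_1$ time. Each class 2 job arriving during this time occupies all servers for a mean time $\mathbb E[S_2]/k$. Hence
$$\mathbb E[T]\ge(1+a_2/k)\,p_1\mathbb E[S_1].$$

For $r\ge1/3$ we have $b_1(r)=3r-1$, so $\alpha_r\ge\alpha+\lambda p_1/(18r^2)$. For $r<1/3$ we have $\alpha_r\ge a_1$. Thus
$$H=O\Bigl(1+\int_0^\infty\frac{k\,dr}{\alpha r^2+k}\Bigr)=O\bigl(\sqrt{k/\alpha}\bigr)=o(k).$$
By Theorem 8, $\mathbb E[T^{\rm OPT}]\to p_1\mathbb E[S_1]$, whereas $a_2/k$ is bounded away from $0$. ∎

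## 5 Scheduling Jobs with Sublinear Speedups

Now suppose that a class $i$ job on $m\le c_i$ servers is served at rate $s_i(m)$. Each $s_i$ is concave, nondecreasing and independent of $k$, with $s_i(m)=m$ for $m\le1$. A constant parallelizability level can be built into $s_i$, so in this section we assume $c_i\to\infty$ for all $i$. In place of $c_1=O(1)$, we assume $s_1(m)=o(m)$.

Let $\theta_i=\sup\{m:s_i(m)=m\}\in[1,\infty]$, and note that $\theta_1<\infty$. Following [10], define
$$\Phi(\rho)=\inf\Bigl\{\sum_i\frac{p_i\mathbb E[S_i]}{s_i(m_i)}\ :\ m_i\ge1,\ \ \sum_i\frac{p_i\mathbb E[S_i]\,m_i}{s_i(m_i)}\le\frac{\mathbb E[S]}\rho\Bigr\}. \tag{10}$$
The definitions of $\rho$, $\alpha$ and $H$ are unchanged.

**Theorem 13.** *Under these assumptions, in every scaling regime,*
$$\mathbb E[T^{\rm OPT}]=(1+o(1))\bigl(\Phi(\rho)+H/\lambda\bigr).$$
*When $\alpha\ge k^{3/4}$, this is attained by FCFS with widths obtained from (10). When $\alpha<k^{3/4}$, it is attained by WLG with $c_i$ replaced by $\min(c_i,\theta_i)$.*

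Lemma 14 records facts about (10), including a lower bound that also appears in [10]. The new difficulty is in Lemma 15. A policy can now get ahead of the shadow system by running jobs inefficiently, so Lemma 4 no longer applies. We show that near full load, the wasted capacity cancels this gain.

**Lemma 14.** *The function $\Phi$ is positive, nondecreasing and continuous on $(0,1]$, with $\Phi(1)=\sum_ip_i\mathbb E[S_i]/\theta_i$. Every policy has $\mathbb E[T]\ge\Phi(\rho)$.*

*Proof.* Monotonicity and the value at $1$ are immediate. The constraint bounds $m_1$, which gives positivity.

By concavity, splitting a job's work between two widths uses at least as much time and server time as using their time average throughout. Hence $\Phi$ is convex in $1/\rho$, and so continuous on $(0,1)$. As $\rho\to1$, the constraint forces $m_i/s_i(m_i)\to1$ and thus $\limsup m_i\le\theta_i$. This gives continuity at $1$.

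Given a policy, let $N_i$ be the number of class $i$ jobs. Let $m_i$ be the mean number of servers they use, divided by $\mathbb E[N_i]$. By (1) and Jensen's inequality, $a_i\le\mathbb E[N_i]s_i(m_i)$. Therefore
$$\sum_i\frac{a_i}{s_i(m_i)}\le\mathbb E[N],\qquad\sum_i\frac{a_im_i}{s_i(m_i)}\le k.$$
Raising any $m_i<1$ to $1$ preserves both inequalities. Divide by $\lambda$. ∎

**Lemma 15.** *If $\alpha<k^{3/4}$, then $\mathbb E[N]\ge(1-o(1))(\lambda\Phi(1)+H)$, uniformly over policies.*

*Proof.* Work is served at rate at most $k$, so $W_r\ge V_r$. Lemma 9(c) then gives
$$\mathbb E[N]\ge\int_0^\infty\mathbb E[W_r]r^{-2}dr\ge H.$$
By Lemma 10(b), there is a constant $C_0$ such that $n>k^{C_0}$ implies $H\ge k^2$, and in that case we are done. So assume $n\le k^{C_0}$, which gives $L=O(\log k)$.

Fix $\varepsilon>0$. Define the shadow system with $d_i=(1+\varepsilon)\theta_i$ if $\theta_i<\infty$, and $d_i=k$ otherwise. In the first case, concavity gives $s_i(m)/m\le s_i(d_i)/d_i<1$ for $m\ge d_i$. So there is a constant $\kappa$ such that a job on $m_j$ servers always has
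$$v_j\le d_j+\kappa(m_j-v_j). \tag{11}$$

Identities (2), (3) and (9) still hold, but $z_j$ may be negative. By (1), the mean wasted capacity $\mathbb E\sum_j(m_j-v_j)$ is at most $\alpha$. So (11) gives $\mathbb E\sum_jz_j^-\le\kappa\alpha$, where $z^-=\max(-z,0)$.

Let $\mathcal R=\{r:\alpha_r\le k^{3/4}\}$. We have $z\ge z\phi-z^-$ for all $\phi\in[0,1]$. Applying this with $\phi=\int_{\mathcal R}w_j(r)r^{-2}dr$ gives
$$\mathbb E[N]\ge\frac{\lambda\Phi(1)}{1+\varepsilon}+\int_{\mathcal R}\frac{D_r}{r^2}dr-\kappa\alpha. \tag{12}$$

Fix a constant $h\ge1$ and let $r\in\mathcal R$. All $o(k)$ terms below are uniform in $r$ and in the policy. Let $Y(t)$ be the part of $\hat W_r(t)$ due to jobs of size at most $h$. Apply Lemma 3 to $Y$, and to the sum of $\min(S_j^r,k^{1/4})$ over arrivals in $(t-h,t]$. In both cases $\sigma=O(\sqrt k)$, and the second sum has mean $kh-o(k)$. Except with negligible probability,
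$$Y(t)\ge\mathbb E[Y]-o(k),\qquad A_r(t-h,t]\ge kh-o(k)\qquad\text{for all }t\in[-2\Lambda,0].$$

Work on this event, and let $\Psi(t)$ be the integral of $\sum_j(m_j-v_j)$ over $(t-h,t]$. Every job counted in $Y(t)$ arrived in this interval. By (11), these jobs are together at most $\kappa\Psi(t)$ ahead of their shadows. Also, at most $kh-\Psi(t)$ work is served in the interval. Hence
$$W_r(t)\ge\mathbb E[Y]-\kappa\Psi(t)-o(k),\qquad W_r(t)\ge W_r(t-h)+\Psi(t)-o(k).$$
Adding $\kappa$ times the second inequality to the first eliminates the waste:
$$(1+\kappa)W_r(t)\ge\mathbb E[Y]+\kappa W_r(t-h)-o(k).$$
Iterating $\lfloor\Lambda/(2h)\rfloor$ times gives $W_r(t)\ge\mathbb E[Y]-o(k)$ for all $t\in[-3\Lambda/2,0]$.

As in Lemma 4, $W_r(0)\ge W_r(t^*-)+V_r(0)$, where $t^*\ge-\Lambda$ outside a rare event. Taking expectations,
$$D_r\ge\mathbb E[V_r]-\lambda\mathbb E[S^2;S>h]-o(k).$$

On $\mathcal R$ we have $r\ge\mathbb E[S^r]\ge\mathbb E[S]/2$, so $\int_{\mathcal R}r^{-2}dr=O(1)$. By Lemma 10(a), the complement of $\mathcal R$ contributes $O(k^{1/4})$ to $H$. Substitute into (12). Then let $k\to\infty$, $h\to\infty$ and $\varepsilon\to0$, in that order. ∎

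*Proof of Theorem 13.* By passing to subsequences, we may treat the two cases separately.

If $\alpha<k^{3/4}$, then $\Phi(\rho)\to\Phi(1)$, and Lemma 15 is the lower bound. With parallelizability levels $\min(c_i,\theta_i)$, all speedups are linear, so Theorem 8 gives the matching upper bound.

If $\alpha\ge k^{3/4}$, then $H/\lambda=o(1)$, and Lemma 14 is the lower bound. For the upper bound we leave a margin of capacity, as in [10]. Solve (10) at load $\rho/(1-k^{-1/4})\le1$, with the added constraints $m_i\le\min(c_i,\bar c)$, and use the solution as the widths. The constrained value functions are monotone and converge pointwise to the continuous function $\Phi$. They therefore converge uniformly on $[\rho_0,1]$, and our solution has value $\Phi(\rho)+o(1)$.

Assign servers in FCFS order. Run a class $i$ job that is assigned $m\le m_i$ servers at rate $m\,s_i(m_i)/m_i$, which concavity allows. This is a non-idling system with linear speedups, narrow jobs, and sizes $S_im_i/s_i(m_i)$. The constraint in (10) bounds the factors $m_i/s_i(m_i)$, so Lemma 2 applies to it. Its spare capacity is at least $k^{3/4}$, which exceeds its value of $B$. Lemma 5, (2) and (5) now give $\mathbb E[T]=\Phi(\rho)+o(1)$. ∎

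## 6 Conclusion

Under our assumptions, the optimal mean response time is asymptotically the sum of two terms. One is the least achievable service time, which depends on parallelizability. The other is the single-server quantity $H/\lambda$, which does not. LPF suffices when the spare capacity diverges, and WLG attains both terms in every scaling regime with linear speedups.

Several questions remain open. For non-exponential sizes, our analysis of LPF uses tickets, and we do not prove Theorem 1 for plain FCFS order within classes. We do not claim that the error exponents are tight, and our bounds do not give exact heavy-traffic optimality for fixed $k$. Infinite-variance sizes, and sublinear speedup functions that change with $k$, are also outside our results.

## References

[1] R. Atar. A diffusion regime with nondegenerate slowdown. *Operations Research* 60(2), 2012.

[2] R. Atar and I. Gurvich. Scheduling parallel servers in the nondegenerate slowdown diffusion regime: Asymptotic optimality results. *Annals of Applied Probability* 24(2), 2014.

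[3] B. Berg, J.-P. Dorsman and M. Harchol-Balter. Towards optimality in parallel scheduling. *POMACS* 1(2), 2017.

[4] B. Berg, M. Harchol-Balter, B. Moseley, W. Wang and J. Whitehouse. Optimal resource allocation for elastic and inelastic jobs. *SPAA*, 2020.

[5] B. Berg, B. Moseley, W. Wang and M. Harchol-Balter. Asymptotically optimal scheduling of multiple parallelizable job classes. arXiv:2404.00346, 2024.

[6] D. A. Goldberg and Y. Li. Simple and explicit bounds for multi-server queues with $1/(1-\rho)$ scaling. arXiv:1706.04628.

[7] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45(9), 1966.

[8] I. Grosof, Z. Scully and M. Harchol-Balter. SRPT for multiserver systems. *Performance Evaluation* 127–128, 2018.

[9] Y. Hong. An interpretable universal bound for multiserver queues via a leave-one-out technique. arXiv:2510.11015.

[10] Z. Li, M. Harchol-Balter and B. Berg. Mean field optimal core allocation across malleable jobs. arXiv:2602.01411, 2026.

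[11] Z. Scully, I. Grosof and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *POMACS* 4(3), 2020.

[12] Z. Scully, I. Grosof and M. Harchol-Balter. Optimal multiserver scheduling with unknown job sizes in heavy traffic. arXiv:2003.13232, 2020.

## Appendix A: Proof of Lemma 2

Let $S_{\max}[t',t]$ be the largest size arriving in $[t',t]$, or $0$ if no job arrives. Define
$$\Gamma(t)=\sup\{x\ge0:\ A[t-x,t]+4kS_{\max}[t-x,t]\ge kx\}.$$

*Tail of $\Gamma$.* If $\Gamma(0)>x\ge1$, then for some $z\in\{x,2x,4x,\dots\}$, either
$$\sup_{x'\le2z}\bigl(A[-x',0]-\rho kx'\bigr)\ge\frac{\alpha z}2\qquad\text{or}\qquad4kS_{\max}[-2z,0]\ge\frac{\alpha z}2.$$
By Doob's and Rosenthal's inequalities, the first event has probability $O((kz)^{q/2}(\alpha z)^{-q})$. By a union bound, the second has probability $O(kz\,(k/(\alpha z))^q)$. Both are $O(n^qz^{-q/2})$. Summing over $z$ gives the tail bound, and hence $\|\Gamma\|_\nu=O(n^2)$.

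*Part (a).* For $x>\Gamma(t)$ we have $A_b[t-x,t]<kx$. So the supremum in (4) is attained at $t$ or at an arrival time in $[t-\Gamma(t),t]$.

*Part (b).* First start the system empty at a finite time. Call a time *full* if all $k$ servers are in use. At any other time, fewer than $k$ jobs are present, and each is served at rate at least $1$. We build a backward chain of jobs, in the spirit of Graham [7].

Let $j_0$ be a job present at time $t$. Given $j_e$, let $t_e$ be the supremum of the non-full times before its arrival. Fewer than $k$ jobs that arrived before $t_e$ are present at $t_e$. If one of them has size greater than $2S_{j_e}$, call it $j_{e+1}$. Otherwise stop. The chain ends because only finitely many jobs have arrived.

Let $j$ and $t'$ be the last job and time in the chain. The interval $[t',t]$ is covered by full intervals and by sojourns of jobs in the chain. The sizes of these jobs more than double at each step, so the non-full time in $[t',t]$ is at most $2S_j$. The work left at $t'$ from earlier arrivals is at most $2kS_j$. Therefore
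$$k(t-t'-2S_j)\le2kS_j+A[t',t].$$
Job $j$ arrived in $[t',t]$, so $t-t'\le\Gamma(t)$. Hence $j_0$ arrived in $[t-\Gamma(t),t]$.

Next, $\Pr(\Gamma=0)>0$. Indeed, the supremum over $x$ of $A[t-x,t]+4kS_{\max}[t-x,t]-kx$ is finite, so for some $x_0$ it is below $kx_0$ with positive probability. If no job then arrives for time $x_0$, we have $\Gamma(t+x_0)=0$.

By ergodicity, times with $\Gamma=0$ occur arbitrarily far in the past. The system is empty at each of them, whenever it was started. Running the policy from these times defines the stationary version.

Finally, $W(t)\le A[t-\Gamma(t),t]\le k\Gamma(t)$. A Poisson tail bound gives $\Pr(N>2\lambda x)\le\Pr(\Gamma>x)+e^{-\lambda x/3}$. Both norms are therefore $O(kn^2)=O(n^3)$. ∎

## Appendix B: Proof of Lemma 3

The variable $Z(0)$ is compound Poisson, with jumps in $[0,\sigma]$ and variance at most $\sigma^2$. Bernstein's inequality gives
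$$\Pr\bigl(|Z(0)-\mathbb E[Z]|>\sigma(L^2-1)\bigr)\le2e^{-\Omega(L^2)}.$$
Poisson arrivals see the stationary distribution. So the expected number of arrivals in $[-2\Lambda,0]$ that find such a deviation is at most $4\lambda\Lambda e^{-\Omega(L^2)}$, which is negligible.

The process $Z$ is nonincreasing between arrivals, and jumps up by at most $\sigma$ at each. If there is no such deviation just before any arrival or at either endpoint, the claimed bound holds on the whole interval. ∎

## Appendix C: Proof of Lemma 9

Fix a class and drop its index. Write $\bar F(x)=\Pr(S>x)$ and $I(x)=\mathbb E[\min(S,x)]$. Let $\varphi(r)$ be the minimum of (8).

(a) The function in (8) is lower semicontinuous on $[0,\infty]$, so it has a largest minimizer.

Let $r<r'$. Adding the two optimality inequalities gives $\bar F(b(r'))\le\bar F(b(r))$. If $b(r')<b(r)$, these two tails are equal, and both optimality inequalities are equalities. Then $b(r)$ is also a minimizer at $r'$, contradicting the choice of $b(r')$. So $b(r)$ is nondecreasing.

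Put $\delta=\mathbb E[S-S^r]$. Comparing $b(r)$ with $b=\infty$, and then applying Hölder's inequality, gives
$$r\bar F(b(r))\le\delta\le\|S\|_q\,\bar F(b(r))^{1-1/q}.$$
Hence $\bar F(b(r))\le\mathbb E[S]/r$ and $\delta\le\mathbb E[S^q]r^{1-q}$. Moreover, $\delta=0$ exactly when $\infty$ is a minimizer. This means $\mathbb E(S-x)^+\le r\bar F(x)$ for all $x$, which holds for every class exactly when $r\ge r^*$.

(b) Let $\psi(x)=\mathbb E(S^r-x)^+$. Comparing $b(r)$ with $x<b(r)$ in (8) gives $\psi(x)\le r\Pr(S^r>x)$. This also holds for $x\ge b(r)$, where $\psi=0$. Thus $\psi(0)\le r$ and $\psi\le-r\psi'$ almost everywhere, so $\psi(x)\le re^{-x/r}$.

The three bounds follow from $\mathbb E[S^r]=\psi(0)$, from $\mathbb E[(S^r)^2]=2\int_0^\infty\psi$, and from $\Pr(S^r>x)\le\psi(x-r)/r$ for $x\ge r$.

(c) The function $\varphi$ is bounded and concave, with $\varphi'(r)=\bar F(b(r))$ almost everywhere. Hence $(\varphi(r)/r)'=-I(b(r))/r^2$ almost everywhere. For every $r'>0$,
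$$\int_{r'}^\infty\frac{I(b(r))-I(x)}{r^2}\,dr=\frac{\varphi(r')-I(x)}{r'}\le\bar F(x),$$
with equality if $x=b(r')$.

Now $\bar F(x)w(x,r)=(I(b(r))-I(x))^+$, and $I(b(r))$ is nondecreasing in $r$. So $\bar F(x)\int_0^\infty w(x,r)r^{-2}dr$ is the supremum of the left side over $r'$. Dividing by $\bar F(x)$ proves both claims. ∎
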